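# Damped Chebyshev proximal parameters on the Stiefel manifold: nearly optimal mesh dependence for compressed modes

Claude

*Autonomous unpublished manuscript*

**Abstract:** For compressed modes, the Lipschitz constant $L$ grows quadratically with the grid resolution, and the known complexity bounds for the manifold proximal gradient method (ManPG) grow at least linearly in $L$. Tang and Chen observed that adapting the proximal parameter removes much of this cost in practice. We determine how much can provably be removed. Let the objective be the sum of a quadratic $\frac12\mathrm{Tr}(X^\top AX)$ with $0\preceq A\preceq LI$, a smooth term and a Lipschitz convex term. Assume that the constants of the last two terms and the initial energy are $O(1)$. An explicit sequence of proximal parameters then makes ManPG, with unit steps and no momentum, reach residual $\epsilon$ in $\widetilde O(\sqrt L\,\epsilon^{-3}+\epsilon^{-4})$ iterations. The bound is global, holds for every rank, and allows inexact subproblem solves. It improves on $O(L\epsilon^{-2})$ when $L$ is large compared with $\epsilon^{-2}$. At a fixed tolerance the exponent $1/2$ is optimal. On a compressed modes problem with $n$ grid points, the new sequence needs $\widetilde O(n)$ iterations and every parameter rule needs $\Omega(n)$. Every rule with the usual line searches and a safeguard $t_k=O(1/L)$ needs $\Omega(n^2)$.

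**Keywords:** Stiefel manifold; proximal gradient method; Chebyshev stepsizes; compressed modes; nonsmooth optimization

**Mathematics Subject Classification:** 65K05, 90C26, 90C30, 90C60

## 1. Introduction

Consider the composite problem

$$\min_{X\in\mathrm{St}(n,r)}F(X):=f(X)+h(X),\qquad f(X)=\tfrac12\mathrm{Tr}(X^\top AX)+g(X),\tag{1}$$

on the Stiefel manifold $\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}$. Here $0\preceq A\preceq LI$, the function $g$ is smooth, and $h$ is convex and Lipschitz. The main example is compressed modes [1], where $A$ is a discrete Laplacian, $g$ is a potential energy and $h$ is an $\ell_1$ penalty. Refining the grid sends $L$ to infinity, while the constants of $g$ and $h$ stay bounded.

ManPG [2] solves a proximal subproblem with parameter $t$ on the tangent space and then retracts. Later work relaxes the subproblem [3, 4] or accelerates the local phase [5]. To our knowledge, no global bound for ManPG is sublinear in $L$, whatever rule is used for $t$.

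Tang and Chen [6] identified the default $t=1/L$ as the main cause of slow convergence on compressed modes. Their method, BB-ManPG, chooses $t_k\in[1/L,10^4/L]$ by a Barzilai–Borwein (BB) rule and reduces iteration counts by factors of up to 18. Their complexity theorem uses only the safeguard, and its bound is still at least linear in $L$. This leaves open whether the proximal parameter can change the order of the mesh dependence, and what the best order is.

Several related results are known in Euclidean space. On quadratics, Chebyshev stepsizes replace $L$ by $\sqrt L$ [7], and fractal orderings make them stable [8, 9]. For convex composite problems, silver stepsizes give $L^{0.786\ldots}$ [10, 11]. That exponent is optimal for predetermined schedules on smooth convex functions [12], although adaptive rules can improve it [13]. Runge–Kutta–Chebyshev methods attain $\sqrt L$ for smooth perturbations of a stiff linear term, but they rely on three-term recurrences [14, 15].

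The closest works are those of He and Jiang [16] and of Liu, Zeng and Zhang [17]. They accelerate unconstrained nonconvex gradient descent with clipped Chebyshev stepsizes. Both assume a Lipschitz Hessian, so that the objective is close to a quadratic during each cycle.

Problem (1) raises three further difficulties. First, the subgradient of $h$ can jump by a fixed amount at every iteration, so no quadratic model is accurate during a cycle. Second, the multiplier of the constraint perturbs every factor of the Chebyshev polynomial, and this multiplier is large after a long step. Third, a small residual at a large parameter need not certify a small residual at $t=1/L$, as [6, Table 5] illustrates.

We obtain the following results, with Assumption 1 below normalized so that $B=1$.

(i) We construct a damped Chebyshev cycle whose partial products decay on every window of consecutive steps, apart from the effect of the largest step in the window. The estimate survives perturbation of the factors (Lemmas 2 and 3).

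(ii) ManPG with these parameters reaches residual $\epsilon\le1$, measured at $t=1/L$, within

$$\bigl(\log(64L/\epsilon)\bigr)^{O(1)}\bigl(\sqrt L\,\epsilon^{-3}+\epsilon^{-4}\bigr)\tag{2}$$

iterations (Theorem 1). No error bound, strict complementarity or active-set identification is assumed. The steps may be computed under the relative forcing condition proposed in [6, Remark 2].

(iii) On one-dimensional compressed modes at a fixed tolerance, every rule needs $\Omega(\sqrt L)$ iterations, and BB-ManPG with its stated safeguard needs $\Omega(L)$ (Theorem 2).

Section 2 fixes the setting, and Section 3 defines the algorithm. Section 4 proves (2). Section 5 treats compressed modes, and Section 6 discusses limitations.

## 2. Preliminaries

Write $\mathcal M=\mathrm{St}(n,r)$, $\|\cdot\|$ for the Frobenius norm, and $\mathcal B=\{Y:Y^\top Y\preceq I_r\}$. The tangent projector and the polar retraction are

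$$\mathrm{Proj}_X(Y)=Y-X\,\mathrm{sym}(X^\top Y),\qquad \mathrm{Retr}_X(V)=(X+V)(I+V^\top V)^{-1/2}.$$

If a tangent vector $V$ has singular values $s_i$, then $X+V$ has singular values $(1+s_i^2)^{1/2}\ge1$. Hence $\mathrm{Retr}_X(V)$ is the projection of $X+V$ onto the convex set $\mathcal B$, as observed in [18], and

$$\|\mathrm{Retr}_X(V)-Y\|\le\|X+V-Y\|\quad(Y\in\mathcal B),\qquad \|\mathrm{Retr}_X(V)-X-V\|\le\tfrac12\|V\|^2.\tag{3}$$

The ManPG direction is

$$V_t(X)=\arg\min_{V\in T_X\mathcal M}\ \langle\nabla f(X),V\rangle+\frac1{2t}\|V\|^2+h(X+V).$$

It satisfies

$$V_t(X)=-t\,\mathrm{Proj}_X(\nabla f(X)+\xi)\quad\text{for some }\xi\in\partial h(X+V_t(X)).\tag{4}$$

Fix any reference parameter $t_{\rm ref}\ge1/(2L)$, for instance $1/L$. The residual is $R(X)=\|V_{t_{\rm ref}}(X)\|/t_{\rm ref}$.

**Assumption 1.** *The matrix $A$ is symmetric, $0\preceq A\preceq LI$, and $X_0\in\mathcal M$. For some $B\in(0,L]$:*

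- *$h$ is convex and $B$-Lipschitz on $\mathbb R^{n\times r}$;*
- *$\nabla g$ is $B$-Lipschitz on $\mathbb R^{n\times r}$, and $\|\nabla g\|\le B$ on $\mathcal M$;*
- *$F(X_0)-\min_{\mathcal M}(g+h)\le B$.*

We take $0<\epsilon\le B$. Dividing $F$, $L$ and $\epsilon$ by $B$, and multiplying all proximal parameters by $B$, leaves the iterates unchanged. Until Theorem 1 we therefore assume

$$B=1,\qquad \min_{\mathcal M}(g+h)=0.$$

Then $F(X_0)\le1$, and $0\le\frac12\langle X,AX\rangle\le F(X)$ on $\mathcal M$.

Put $G(X)=\|AX\|+2$. For $X\in\mathcal M$, this bounds $\|\nabla f(X)+\xi\|$ for every subgradient $\xi$ of $h$. In particular $R(X)\le G(X)$. For $\xi\in\partial h(X)$ and every $Y$,

$$F(Y)\ge F(X)+\langle\nabla f(X)+\xi,Y-X\rangle-\tfrac12\|Y-X\|^2 .\tag{5}$$

Since $AX=\mathrm{Proj}_X(AX)+XX^\top AX$ and $\|X^\top AX\|\le\langle X,AX\rangle$, equation (4) also gives

$$G(X)\le R(X)+2F(X)+4.\tag{6}$$

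We use the following standard facts on gradient flows; see [19] and [20, Theorems 2.4.15 and 4.0.4]. Let $\Phi$ be proper and lower semicontinuous, with $\Phi+\frac\omega2\|\cdot\|^2$ convex. Then $W\in\partial\Phi(Y)$ if and only if

$$\Phi(Y')\ge\Phi(Y)+\langle W,Y'-Y\rangle-\tfrac\omega2\|Y'-Y\|^2\quad\text{for all }Y'.\tag{7}$$

Let $|\partial\Phi|(Y)$ be the least norm of such a $W$. If $|\partial\Phi|(X)<\infty$, the inclusion $\dot x\in-\partial\Phi(x)$ with $x(0)=X$ has a unique locally Lipschitz solution. It satisfies $\|\dot x\|=|\partial\Phi|(x)$ almost everywhere, and

$$e^{-\omega s}|\partial\Phi|(x(s))\text{ is nonincreasing},\qquad \Phi(x(s))-\Phi(x(s'))=\int_s^{s'}\|\dot x\|^2.\tag{8}$$

## 3. The Cheb-ManPG algorithm

The method keeps the ManPG step and changes only its parameter. Steps are grouped into *cycles*, identical cycles into *stages*, and stages of decreasing duration into *sweeps*.

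### 3.1. Damped Chebyshev cycles

Set

$$\Gamma=\lceil\log_2(64L/\epsilon)\rceil\ge6,\qquad \eta=1/\Gamma,\qquad q=1-\eta.$$

For an integer $k=\sum_i b_i2^i\ge0$ with binary digits $b_i$, let $v_k=\sum_ib_i2^{-i-1}$ be its van der Corput point. Define

$$\theta_k=\pi\bigl(v_k+\tfrac13\bigr),\qquad w_k=\frac1{\sin^2\theta_k}.$$

Given $S\in(0,1]$, let $N\in\{1,2,4,\dots\}$ be minimal with $N^2\ge8LS$. The *cycle of duration $S$* consists of the parameters

$$t_k=\beta\,w_k^{\,q}\quad(0\le k<N),\qquad \beta=S\Big/\sum_{k<N}w_k^{\,q}.\tag{9}$$

They sum to $S$, and their number satisfies $N\le1+6\sqrt{LS}$. For $q=1$ this would be a fractal Chebyshev schedule of the kind studied in [8, 9]. The exponent $q<1$ supplies the damping.

### 3.2. Inexact steps and the algorithm

A step from $X\in\mathcal M$ with parameter $t$ is *admissible* if it has the form

$$X^+=\mathrm{Retr}_X(V),\quad V=-t\,\mathrm{Proj}_X(\nabla f(X)+\xi),\quad \xi\in\partial h(Z),\quad \|Z-X\|\le2\|V\|.\tag{10}$$

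By (4), the exact ManPG step is admissible, with $Z=X+V$.

Let $Q=\Gamma^K$, where $K$ is a large absolute constant fixed in Section 4.

**Algorithm 1** (Cheb-ManPG for (1), with $B=1$). Set $X=X_0$. For $s=0,1,2,\dots$, perform the following sweep.

1. Set $a=a_s:=Q^4\max\{1,2^{-s}\sqrt L\}$ and
$$\rho=Qa,\qquad \tau=\frac1{Q^2a},\qquad m=\Bigl\lceil\frac{2Q^8a}{\epsilon^2}\Bigr\rceil,\qquad J=\Bigl\lceil\log_2\frac{m(L+\rho)}{\tau}\Bigr\rceil.$$
2. For $j=0,\dots,J$, perform stage $j$: update $X$ by admissible steps through $m$ cycles, each of duration $2^{-j}\tau/m$.
3. If $R(X)\le\epsilon$, return $X$.

The parameters depend only on $L$ and $\epsilon$, and there is no line search. The stopping test uses one exact subproblem solve per sweep.

**Remark 1** (Inexact subproblem solves). *A dual solver returns a symmetric matrix $\widehat\Lambda$ and the point $Z=\mathrm{prox}_{th}(X-t\nabla f(X)+tX\widehat\Lambda)$. Its residual is $E=(Z-X)^\top X+X^\top(Z-X)$. Stop the solver when $\|E\|\le\|Z-X\|$, and put*
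$$V=\mathrm{Proj}_X(Z-X)=Z-X-\tfrac12XE.$$
*Then $V$ has the form in (10) and $\|V\|\ge\frac12\|Z-X\|$, so the step is admissible. The forcing condition of [6, Remark 2] implies this stopping rule. A Riemannian subgradient step is also admissible, with $Z=X$.*

**Remark 2.** *The step (10) does not depend on how $f$ is extended off $\mathcal M$. An indefinite matrix $A$, as in sparse PCA, can therefore be shifted by a multiple of $I$ before Assumption 1 is checked.*

## 4. Convergence analysis

We first bound the partial products of a cycle and deduce that the iterates move at a bounded average speed. Each stage then follows a gradient flow, and each sweep satisfies a sufficient decrease inequality.

Throughout, $C$ denotes absolute constants and $P$ denotes quantities of the form $\Gamma^C$. Both may change from line to line, and neither depends on $K$. We fix $K$ so large that $Q\ge K^2P$ for each of the finitely many quantities $P$ that occur. This is possible because $\Gamma\ge6$. Since $a\le Q^4\sqrt L$,

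$$J+1\le CK\Gamma,\qquad \ln m\le CK\Gamma.\tag{11}$$

### 4.1. Stability of a cycle

Let $\nu_k$ be the largest power of two dividing $3k+1$. For an interval $I$ of integers put $\nu_I=\max_{k\in I}\nu_k$, with $\nu_\emptyset=0$. For each power of two $p$, the indices with $\nu_k\ge p$ form one residue class modulo $p$.

**Lemma 1.** *(i) We have $1/(6\nu_k)\le\mathrm{dist}(\theta_k/\pi,\mathbb Z)\le2/(3\nu_k)$. Hence $\nu_k^2/5\le w_k\le9\nu_k^2$.*

*(ii) Let $I$ consist of $d\ge1$ consecutive indices, and let $k^*$ maximize $\nu_k$ on $I$. Then $\nu_k<d$ for all other $k\in I$, and $\sum_{k\in I\setminus\{k^*\}}\nu_k^2\le2d^2$.*

*Proof.* (i) In binary, $2/3=0.1010\ldots$, and $3(1+4+\dots+4^{i-1})+1=4^i$. Therefore $v_k$ lies in the half-open dyadic interval of length $2^{-j}$ containing $2/3$ exactly when $2^j$ divides $3k+1$. The point $2/3$ trisects each such interval. Taking $2^j=\nu_k$ and $2^j=2\nu_k$ gives $1/(6\nu_k)\le|v_k-2/3|\le2/(3\nu_k)$.

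Now $\theta_k/\pi-1=v_k-2/3$, and every integer other than $1$ is at distance at least $1/3$ from $\theta_k/\pi$. The bounds on $w_k$ follow from $2x\le\sin\pi x\le\pi x$ on $[0,1/2]$.

(ii) If $k\ne k^*$, then $\nu_k$ divides $k-k^*$, so $\nu_k<d$. At most $d/p$ such indices have $\nu_k=p$. Summing $(d/p)p^2$ over the powers of two $p<d$ proves the claim. ∎

Call $D=\{cb,\dots,cb+b-1\}$ a *block* if $b$ is a power of two and $c\ge0$ is an integer. The angles $\theta_k$, $k\in D$, form an arithmetic progression with difference $\pi/b$. The identities
$$\sin^2\theta-\sin^2\vartheta=\sin(\theta-\vartheta)\sin(\theta+\vartheta),\qquad \prod_{l<b}\sin(x+\pi l/b)=2^{1-b}\sin bx$$
give, for complex $\vartheta$ and any $k_0\in D$,

$$\prod_{k\in D}\bigl(1-w_k\sin^2\vartheta\bigr)=1-\frac{\sin^2(b\vartheta)}{\sin^2(b\theta_{k_0})}.\tag{12}$$

For $D=[0,N)$ the right side equals $1-\frac43\sin^2N\vartheta=\frac13(1+2\cos2N\vartheta)$. Expanding at $\vartheta=0$ shows that $\sum_{k<N}w_k=\frac43N^2$.

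Since $N\le2^\Gamma$, we have $N^\eta\le2$. Thus $\sum w_k^q\ge(\sum w_k)^q\ge N^2/4$, and

$$\beta N^2\le4S,\qquad \beta L\le\tfrac12,\qquad t_k\le9\beta\nu_k^2,\qquad \sum_{k<N}\nu_k^2\le7N^2.\tag{13}$$

Set $\delta=\eta/80$. For an interval $I\subseteq[0,N)$ and $\lambda\in[0,L]$, define

$$\Pi_I(\lambda)=\prod_{k\in I}\max\{|1-t_k\lambda|,\ \delta\}.$$

The floor $\delta$ will absorb the multiplier of the constraint.

**Lemma 2.** *If $|I|=d$ and $z=(\beta\lambda)^{1/(2q)}$, then*

$$\Pi_I(\lambda)\le P\,\frac{1+\nu_I^2z^2}{(1+dz)^4}.\tag{14}$$

*Proof.* We may assume $d\ge1$ and $z>0$. Note that $z^2\le1/2$ and $t_k\lambda=(w_kz^2)^q$. Put $\kappa=\eta/40$.

*Step 1: extracting the damping.* We have $|1-y^q|\le|1-y|$ for $0\le y\le1$, and $|1-y^q|\le q|1-y|$ for $y\ge1$. Moreover, for real $y$,
$$|1-(1+\mathrm i\kappa)y|\ge\max\Bigl\{|1-y|,\frac{\kappa}{\sqrt{1+\kappa^2}}\Bigr\},\qquad \frac{q\kappa}{\sqrt{1+\kappa^2}}\ge\delta.$$
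Let $N_I$ be the number of $k\in I$ with $w_kz^2\ge1$, and let $\vartheta=\arcsin(z\sqrt{1+\mathrm i\kappa})$. Taking $y=w_kz^2$ above yields

$$\Pi_I(\lambda)\le q^{N_I}\Bigl|\prod_{k\in I}(1-w_k\sin^2\vartheta)\Bigr|.\tag{15}$$

The least power of two $p$ with $p^2z^2\ge5$ is smaller than $5/z$. By Lemma 1(i), every $k\in I$ with $\nu_k\ge p$ is counted by $N_I$. Hence

$$N_I\ge dz/5-1.\tag{16}$$

*Step 2: one block.* We have $|\sqrt{1+\mathrm i\kappa}-1|\le\kappa/2$, and $|\arcsin'|\le1.6$ on the disc of radius $3/4$. Thus $|\mathrm{Im}\,\vartheta|\le\kappa z$ and $|\vartheta|\le2z$. It follows that
$$|\sin b\vartheta|\le\min\{1,2bz\}\,e^{\kappa zb}.$$
In a block $D$ of size $b$, choose $k_0$ with $\mathrm{dist}(\theta_{k_0}/\pi,\mathbb Z)\le1/(2b)$. Lemma 1(i) gives $|\sin b\theta_{k_0}|\ge b/(3\nu_D)$. So the modulus of (12) is at most $e^{2\kappa zb}c_D$, where
$$c_D=1+36\,\nu_D^2\min\{1/b,z\}^2.$$

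*Step 3: combining blocks.* The maximal blocks contained in $I$ form two consecutive runs, one of strictly increasing and one of strictly decreasing sizes. The block $D^*$ containing $k^*$ has $c_{D^*}\le36(1+\nu_I^2z^2)$. Every other block has $\nu_D<d$. Consider one of the two runs.

Its blocks with $b\le1/z$ form an interval of length less than $2/z$. Remove the block with the largest $\nu_D$. By Lemma 1(ii), the others satisfy $\sum\nu_D^2\le8/z^2$, so their factors $c_D$ have product at most $C$. The removed block is either $D^*$ or has $c_D\le1+36d^2z^2$.

Its blocks with $b>1/z$ have $b\le\nu_D$ and $c_D\le37(\nu_D/b)^2$. Here $\log_2(\nu_D/b)$ counts the powers of two $p$ with $b<p\le\nu_D$. For a given $p$, the blocks of the run with size less than $p$ form an interval of length less than $p$. At most one of them can have $\nu_D\ge p$.

Therefore, after $D^*$ is omitted, both the number of these blocks and $\sum\log_2(\nu_D/b)$ are at most the number of powers of two in $(1/z,d)$. That number is at most $1+\log_2(1+dz)$. Their factors thus have product at most $C(1+dz)^C$.

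Combining both runs with (15) and (16) gives
$$\Pi_I(\lambda)\le C(1+\nu_I^2z^2)(1+dz)^C\,e^{-\eta dz/5+\eta dz/20}.$$
Since $(1+x)^{C+4}e^{-3\eta x/20}\le P$ for all $x\ge0$, this proves (14). ∎

Write $\|\cdot\|_\infty$ for the supremum over $\lambda\in[0,L]$, and $(i,k)$ for the set of indices strictly between $i$ and $k$.

**Lemma 3.** *A cycle of duration $S$ satisfies:*

*(i) $\|\Pi_{[0,k)}\|_\infty\le P$ and $\|\Pi_{(k,N)}\|_\infty\le P$ for $0\le k<N$;*

*(ii) $\sum_{0\le i<k<N}t_it_k\|\lambda\Pi_{(i,k)}\|_\infty\le PS$;*

*(iii) $\sum_{0\le i<N}t_i\|\lambda\Pi_{(i,N)}\|_\infty\le P$;*

*(iv) $\Pi_{[0,N)}(\lambda)\le\max\{e^{-S\lambda},e^{-\eta/2}\}$.*

*Proof.* (i) Clearly $\nu_k\le3k+1$. Also $\nu_{N-j}\le9j$ for $1\le j\le N$. Indeed, $3(N-j)+1=3N-(3j-1)$. If $3j-1<N$, then $\nu_{N-j}$ divides $3j-1$, and otherwise $\nu_{N-j}\le3N\le9j$. So $\nu_I\le9|I|$ for prefixes and suffixes, and (14) applies.

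(ii) We have $\beta\lambda=z^{2q}\le(z+1/N)^{2q}\le4(z+1/N)^2$. With (14), this gives

$$\beta\|\lambda\Pi_{(i,k)}\|_\infty\le P\Bigl(\frac1{(k-i)^2}+\frac{\nu_{(i,k)}^2}{(k-i)^4}\Bigr),\qquad 0\le i<k\le N.\tag{17}$$

Fix a power of two $p\le N$. Each pair with $p\le k-i<2p$ lies in a window $W=[2lp,2lp+4p)\cap[0,N)$ with $l\ge0$ an integer. Each index lies in at most two windows. Among distinct indices of $W$, at most one is the maximizer $k^*$. Lemma 1(ii) therefore gives
$$\sum_{i<k\text{ in }W}\nu_i^2\nu_k^2\le Cp^2\sum_{k\in W}\nu_k^2,\qquad \sum_{i<j<k\text{ in }W}\nu_i^2\nu_j^2\nu_k^2\le Cp^4\sum_{k\in W}\nu_k^2.$$
By (13) and (17), these pairs contribute at most $P\beta N^2\le4PS$. There are at most $\Gamma+1$ values of $p$.

(iii) By (13), (17) and the suffix bound in (i), the sum is at most $P\sum_{j=1}^N\nu_{N-j}^2/j^2$. Lemma 1(ii) gives $\sum_{j\le p}\nu_{N-j}^2\le83p^2$ for $p\le N$. So each dyadic range of $j$ contributes at most $C$ to the last sum.

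(iv) Take $I=[0,N)$. If $N_I=0$, then all $t_k\lambda<1$, and each factor is at most $e^{-t_k\lambda}$. If $N_I\ge1$, then (16) gives $Nz\le10N_I$. By (12) and (15),
$$\Pi_I(\lambda)\le q^{N_I}e^{2\kappa zN}\le e^{-\eta N_I/2}\le e^{-\eta/2}.\qquad\blacksquare$$

### 4.2. Descent over a sweep

In this subsection, fix one sweep with parameters $a,\rho,\tau,m,J$. Assume that its starting point $X$ satisfies $G(X)\le a$. The total duration of the sweep is less than $2\tau$, and $\rho\tau=1/Q$.

**Lemma 4.** *In every cycle of the sweep, $G\le\rho$ holds at the starting point and at the end point. If the cycle has duration $S$, then*

$$\sum_{k\text{ in the cycle}}t_kG(X_k)\le\rho S.\tag{18}$$

*Proof.* In this proof, number the steps of the sweep from $0$, and extend the notation $\Pi_I$ to the whole sweep. Put $u_k=t_kG(X_k)$ and $U_k=\sum_{i<k}u_i$. Let
$$\zeta_k=\nabla g(X_k)+\xi_k,\qquad \Lambda_k=\mathrm{sym}\bigl(X_k^\top(AX_k+\zeta_k)\bigr).$$
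Then $\|\zeta_k\|\le2$, $t_k\|\Lambda_k\|\le u_k$, and
$$X_{k+1}=\bigl(X_k-t_kAX_k+t_kX_k\Lambda_k-t_k\zeta_k\bigr)(I+V_k^\top V_k)^{-1/2}.$$

The multiplier and the retraction act on the right, so they do not mix the eigenspaces of $A$. Work in an orthonormal eigenbasis of $A$. Let $x_k$ and $y_k$ be the rows of $X_k$ and $\zeta_k$ belonging to one eigenvector, with eigenvalue $\lambda$. Then
$$\|x_{k+1}\|\le(|1-t_k\lambda|+u_k)\|x_k\|+t_k\|y_k\|\le e^{u_k/\delta}\max\{|1-t_k\lambda|,\delta\}\|x_k\|+t_k\|y_k\|.$$
Iterate this inequality, multiply by $\lambda$, and apply Minkowski's inequality over the rows. Whenever $c\le k$ and $U_k\le\delta$, we obtain

$$\|AX_k\|\le e\,\|\Pi_{[c,k)}\|_\infty\|AX_c\|+2e\sum_{c\le i<k}t_i\|\lambda\Pi_{(i,k)}\|_\infty.\tag{19}$$

Let $c$ be a cycle boundary with $U_c\le\delta$, and apply (19) between $0$ and $c$. Complete cycles have $\Pi\le1$ by Lemma 3(iv), so the first term is at most $ea$.

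To bound the sum, consider a cycle of duration $S$ that is followed, before $c$, by exactly $l$ cycles of the same stage. If $l=0$, it contributes at most $P$ by Lemma 3(iii). If $l\ge1$, parts (i), (iii) and (iv) bound its contribution by
$$Pe^{-l\eta/2}+PS\sup_{\lambda\ge0}\lambda e^{-lS\lambda}\le Pe^{-l\eta/2}+P/l.$$
Sum over $l<m$ and over the stages. By (11),
$$G(X_c)\le K^2Pa\le\rho.$$

Next let $k$ be a step of the cycle starting at $c$, with $U_k\le\delta$. By (19) and Lemma 3(i) and (ii),
$$\sum_{j=c}^ku_j\le2S+ePS\|AX_c\|+2ePS\le K^2PaS\le\rho S.$$

Apply this estimate to the current cycle and to all earlier ones. It shows that $U_k\le\delta$ implies $U_{k+1}\le2\rho\tau=2/Q\le\delta$. Since $U_0=0$, induction gives $U_k\le\delta$ throughout the sweep, and both claims follow. ∎

We compare the iterates with the gradient flow of

$$\Phi(Y)=F(Y)+\frac\rho2\bigl(r-\|Y\|^2\bigr)\quad(Y\in\mathcal B),\qquad \Phi(Y)=+\infty\quad(Y\notin\mathcal B).$$

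We have $\Phi\ge F$, with equality on $\mathcal M$. Facts (7) and (8) apply with $\omega=2\rho$, and $\omega\tau\le1/4$. By (5) and (7), $|\partial\Phi|\le G$ on $\mathcal M$.

**Lemma 5.** *If a cycle of duration $S$ in the sweep leads from $X$ to $X'$, then for every $Y\in\mathcal B$,*

$$\|X'-Y\|^2\le(1+3\rho S)\|X-Y\|^2+2S\bigl(\Phi(Y)-\Phi(X)\bigr)+C\rho^2S^2.\tag{20}$$

*Proof.* We start from a one-step estimate of the type used for Riemannian subgradient methods [18]. Use the convexity of the quadratic, the smoothness of $g$, and (10). Since $h$ is convex and $1$-Lipschitz,
$$\langle\nabla f(X_k)+\xi_k,Y-X_k\rangle\le F(Y)-F(X_k)+\tfrac12\|Y-X_k\|^2+4\|V_k\|.$$
Since $I-Y^\top Y\succeq0$,
$$-2\langle X_k\Lambda_k,Y-X_k\rangle=\bigl\langle\Lambda_k,\ I-Y^\top Y+(Y-X_k)^\top(Y-X_k)\bigr\rangle\le G(X_k)\bigl(r-\|Y\|^2+\|Y-X_k\|^2\bigr).$$
Insert both bounds in (3), and use $\|V_k\|\le u_k$ and $t_k\le u_k/2$. This gives
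$$\|X_{k+1}-Y\|^2\le(1+\tfrac32u_k)\|X_k-Y\|^2+2t_k\bigl(F(Y)-F(X_k)\bigr)+u_k(r-\|Y\|^2)+5u_k^2.$$

By (18), $\sum u_k\le\rho S\le1$ over the cycle. Hence $\|X_k-X\|\le\rho S$ by (3), and $\|X_k-Y\|^2\le2\|X-Y\|^2+2\rho^2S^2$. By (5) and $G(X)\le\rho$, also $F(X_k)\ge F(X)-2\rho^2S$. Summing over the cycle proves (20). ∎

Inequality (20) is a discrete evolution variational inequality. The next lemma compares it with the continuous one, in the manner of [21].

**Lemma 6.** *Let a stage of duration $T=mS$ lead from $X$ to $X'$, and let $x$ be the flow of $\Phi$ from $X$. Then $\|X'-x(T)\|^2\le C\rho^2T^2/m$.*

*Proof.* Let $X^l$ be the iterate after $l$ cycles. Put $x_l=x(lS)$ and $\Delta_l=\|X^l-x_l\|$. Lemma 4 and (8) give $\|\dot x\|\le2\rho$ on $[0,T]$. By (7),

$$\frac{d}{ds}\|x-Y\|^2\le2\bigl(\Phi(Y)-\Phi(x)\bigr)+\omega\|x-Y\|^2.\tag{21}$$

Take $Y=X^l$ and integrate over $[lS,(l+1)S]$. On this interval $\Phi(x)\ge\Phi(x_l)-4\rho^2S$ and $\|x-x_l\|\le2\rho S$. Hence
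$$\|x_{l+1}-X^l\|^2\le(1+4\rho S)\Delta_l^2+2S\bigl(\Phi(X^l)-\Phi(x_l)\bigr)+C\rho^2S^2.$$
Add (20) with $Y=x_l$, so that the values of $\Phi$ cancel. Then use the identity
$$\Delta_{l+1}^2=\|X^{l+1}-x_l\|^2+\|x_{l+1}-X^l\|^2-\Delta_l^2-2\langle X^{l+1}-X^l,\,x_{l+1}-x_l\rangle.$$
Its last term is at most $4\rho^2S^2$. Therefore $\Delta_{l+1}^2\le(1+7\rho S)\Delta_l^2+C\rho^2S^2$. Since $\Delta_0=0$ and $\rho mS\le1$, we get $\Delta_m^2\le Cm\rho^2S^2$. ∎

The following lemma is a weakly convex form of Brézis's smoothing estimate [19]. We include its short proof.

**Lemma 7.** *Let $x$ be the flow of $\Phi$ from $X$, let $0<\omega T\le1/4$, and let $\sigma=|\partial\Phi|(Y)<\infty$. Then*
$$\Phi(x(T))\le\Phi(Y)+\frac{\|X-Y\|^2}T,\qquad |\partial\Phi|^2(x(T))\le e^{7\omega T}\Bigl(\sigma^2+\frac{\|X-Y\|^2}{T^2}\Bigr).$$

*Proof.* Put $\Delta=\|x(T)-Y\|$ and $\sigma_T=|\partial\Phi|(x(T))$. By (21),
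$$e^{-\omega T}\Delta^2-\|X-Y\|^2\le2\int_0^Te^{-\omega s}\bigl(\Phi(Y)-\Phi(x(s))\bigr)ds.$$
The first claim follows from $\Phi(x(s))\ge\Phi(x(T))$ and $2e^{-\omega T}\ge1$.

For the second, (7) and (8) give
$$\Phi(Y)-\Phi(x(s))\le\sigma\Delta+\tfrac\omega2\Delta^2-(T-s)e^{-2\omega T}\sigma_T^2.$$
Consequently
$$e^{-3\omega T}T^2\sigma_T^2\le\|X-Y\|^2+2T\sigma\Delta-(1-2\omega T)\Delta^2\le\|X-Y\|^2+\frac{T^2\sigma^2}{1-2\omega T}.$$
It remains to note that $(1-2\omega T)^{-1}\le e^{4\omega T}$. ∎

We also need to pass from the slope of $\Phi$ to the ManPG residual.

**Lemma 8.** *Let $X\in\mathcal M$ satisfy $G(X)\le\rho$. Let $Y\in\mathcal B$ satisfy $\Delta:=\|X-Y\|\le1$ and $\sigma:=|\partial\Phi|(Y)<\infty$. Then*
$$F(X)\le\Phi(Y)+2\rho\Delta,\qquad R(X)^2\le64\sigma^2+320\rho(L+\rho)\Delta.$$

*Proof.* The first claim follows from (5). For the second, put $R=R(X)\le\rho$ and
$$\bar t=\frac1{16(L+\rho)}\le t_{\rm ref},\qquad W=\frac{\bar t}{t_{\rm ref}}V_{t_{\rm ref}}(X),\qquad \bar X=\mathrm{Retr}_X(W).$$
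Then $\|W\|=\bar tR\le1$. By (4) and the convexity of $h$,
$$F(X+W)\le F(X)-\bar tR^2+\tfrac{L+1}2\|W\|^2.$$
The retraction multiplies $X+W$ on the right by a contraction, so it does not increase the quadratic term. By (3), it increases $g+h$ by at most $2\|W\|^2$. Hence $F(\bar X)\le F(X)-\bar tR^2/2$.

On the other hand, (7) gives $F(\bar X)\ge\Phi(Y)-\sigma(\bar tR+\Delta)-\rho(\bar tR+\Delta)^2$. With the first claim, this yields
$$\tfrac12\bar tR^2\le\sigma\bar tR+2\rho\bar t^{\,2}R^2+(\sigma+4\rho)\Delta.$$
If $R\le8\sigma$, we are done. Otherwise $\sigma<R/8\le\rho$. Since $2\rho\bar t\le1/8$, we obtain $\bar tR^2/4\le5\rho\Delta$. ∎

We now combine the stages. Their durations decrease geometrically, so each stage smooths out the error left by the previous one. A similar use of geometric scales appears in recursive regularization [22].

**Lemma 9.** *If the sweep leads from $X$ to $X'$, then*

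$$F(X')+\frac{R(X')^2}{Q^3a}\le F(X)+\frac{\epsilon^2}{2Q^7}.\tag{22}$$

*Proof.* Put $T_j=2^{-j}\tau$ and $\chi=\rho^2/m$. Let $X^{(j)}$ be the starting point of stage $j$, with $X^{(J+1)}=X'$. Let $Y_j$ be the value at time $T_j$ of the flow from $X^{(j)}$, and put $\sigma_j=|\partial\Phi|(Y_j)$.

By (8), $\Phi(Y_0)\le F(X)-\tau\sigma_0^2/2$. By Lemma 6, $\|X^{(j+1)}-Y_j\|^2\le C\chi T_j^2$. Apply Lemma 7 to the flow from $X^{(j+1)}$, with $Y=Y_j$ and $T=T_{j+1}$. It gives
$$\Phi(Y_{j+1})\le\Phi(Y_j)+C\chi T_j,\qquad \sigma_{j+1}^2\le e^{7\omega T_{j+1}}(\sigma_j^2+C\chi).$$
Since $\sum_jT_j<2\tau$, it follows that
$$\Phi(Y_J)\le F(X)-\tfrac12\tau\sigma_0^2+C\tau\chi,\qquad \sigma_J^2\le C(\sigma_0^2+J\chi).$$

The last error satisfies
$$\|X'-Y_J\|\le C\rho\tau2^{-J}\le2^{-J}\le\frac{\tau}{m(L+\rho)}.$$
Also $G(X')\le\rho$ by Lemma 4. Lemma 8 therefore gives $F(X')\le\Phi(Y_J)+2\tau\chi$ and $R(X')^2\le64\sigma_J^2+320\chi$. Eliminating $\sigma_0$, we get
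$$F(X')+\frac{\tau R(X')^2}C\le F(X)+CJ\tau\chi.$$
Here $\tau=1/(Q^2a)$ and $\tau\chi=a/m\le\epsilon^2/(2Q^8)$. Since $CJ\le Q$ by (11), inequality (22) follows. ∎

### 4.3. Iteration complexity

We state the result without the normalization $B=1$.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let Assumption 1 hold, let $0<\epsilon\le B$, and put $\Gamma=\lceil\log_2(64L/\epsilon)\rceil$. Apply Algorithm 1 to $F/B$ with tolerance $\epsilon/B$, using any admissible steps. It returns a point $X\in\mathrm{St}(n,r)$ whose residual for $F$ satisfies $R(X)\le\epsilon$ after at most*

$$\Gamma^{22K}\left(\sqrt{\frac LB}\,\Bigl(\frac B\epsilon\Bigr)^3+\Bigl(\frac B\epsilon\Bigr)^4\right)$$

*steps. The first term dominates when $L\ge B^3/\epsilon^2$.*

*Proof.* Normalize $B=1$, and put $s_0=\lceil\log_2\sqrt L\rceil\le\Gamma$. Then $a_s=Q^4$ for $s\ge s_0$. We claim that the starting point $X$ of every executed sweep $s$ satisfies
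$$G(X)\le a_s,\qquad F(X)\le1+\frac{\min\{s,s_0\}}{2Q^7}.$$
For $s=0$ this holds because $\|AX_0\|^2\le L\langle X_0,AX_0\rangle\le2L$.

Suppose it holds for sweep $s$, which ends at $X'$. Since $F\ge0$ on $\mathcal M$, inequality (22) gives $F(X')\le2$ and $R(X')^2\le2Q^3a_s$. By (6) and $a_s\ge Q^4$,
$$G(X')\le\sqrt{2Q^3a_s}+8\le a_s/2\le a_{s+1}.$$
If $s<s_0$, the required bound on $F(X')$ follows from (22). If $s\ge s_0$ and the stopping test fails, (22) gives
$$F(X')\le F(X)-\frac{\epsilon^2}{2Q^7}.$$
This proves the claim. It also shows that at most $4Q^7\epsilon^{-2}+1$ sweeps with $s\ge s_0$ are executed.

The number of steps in one sweep is at most
$$\sum_{j=0}^Jm\Bigl(1+6\sqrt{L2^{-j}\tau/m}\Bigr)\le(J+1)m+21\sqrt{L\tau m}\le Q^{10}\bigl(a\epsilon^{-2}+\sqrt L\,\epsilon^{-1}\bigr).$$
The first $s_0$ sweeps have $a\le Q^4\sqrt L$, and the others have $a=Q^4$. The total is therefore at most $Q^{22}(\sqrt L\,\epsilon^{-3}+\epsilon^{-4})$. ∎

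## 5. Compressed modes

Discretize a fixed compressed modes problem on the $d$-dimensional unit torus, with $n_x$ points per side and $n=n_x^d$. The discrete Laplacian $A$ satisfies $0\preceq A\preceq4d\,n_x^2I$. A bounded potential gives a term $g$ whose constants do not depend on $n_x$. The $L^1$ penalty becomes $h(X)=\mu n^{-1/2}\|X\|_1$, which is $\mu\sqrt r$-Lipschitz. This scaling keeps the continuum problem fixed; the experiments in [6] instead keep the coefficient of $\|X\|_1$ fixed.

If the starting points have bounded discrete Dirichlet energy, Assumption 1 holds on all fine grids with the same $B$. For fixed $d$, $r$ and $\epsilon$, Theorem 1 then gives $n_x(\log n_x)^{O(1)}$ iterations.

We show that this order cannot be improved beyond the logarithms. Let $r=1$, let $n\ge8$ be a multiple of $4$, and let $0\le\mu\le1$. With indices taken modulo $n$, consider

$$F(x)=\tfrac12x^\top Ax+\frac{\mu}{\sqrt n}\|x\|_1,\qquad (Ax)(j)=n^2\bigl(2x(j)-x(j-1)-x(j+1)\bigr).\tag{23}$$

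Here $L=4n^2$. Start from the bump
$$x_0(j)=\sqrt{8/n}\,\sin(4\pi j/n)\quad(0\le j\le n/4),\qquad x_0(j)=0\quad\text{otherwise}.$$
It has unit norm, and $x_0^\top Ax_0=4n^2\sin^2(2\pi/n)\le16\pi^2$. So $F(x_0)\le80$, and Assumption 1 holds with $B=80$.

**Theorem 2.** *For (23), let $x_{i+1}=\mathrm{Retr}_{x_i}(\alpha_iV_{t_i}(x_i))$, where $t_i>0$ and $\alpha_i\in(0,1]$ are arbitrary. Suppose that $\|V_t(x_k)\|/t\le2$ for some $t>0$.*

*(i) Then $k>n/8$.*

*(ii) If, in addition, $t_i\le c/L$ for $i<k$ and $F(x_i)\le F(x_0)$ for $i\le k$, then $k>n^2/(5000c)$.*

*Proof.* By (4), $V_t(x)=-t((A-\lambda I)x+\xi)$, where $\|\xi\|\le1$ and $\lambda=x^\top(Ax+\xi)$. The hypothesis therefore implies

$$\|(A-\lambda I)x_k\|\le3\quad\text{for some }\lambda\in\mathbb R.\tag{24}$$

(i) The point $x+V_t(x)$ is a soft thresholding of $(1+t\lambda)x-tAx$. Each step thus enlarges the support by at most one site on either side. If $k\le n/8$, then $x_k$ is supported on $p=n/2-1$ consecutive sites.

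Identify $x_k$ with a polynomial $\phi(z)$ of degree less than $p$. The entries of $(A-\lambda I)x_k$ are then the coefficients of $-n^2(z-z_1)(z-z_2)\phi(z)$ for some $z_1,z_2\in\mathbb C$. If $\psi=(z-z_1)\phi$, the coefficients satisfy
$$\phi_j=\sum_{l=0}^{p-1}z_1^{\,l}\psi_{j+1+l}\quad(|z_1|\le1),\qquad \phi_j=-\sum_{l=0}^{p-1}z_1^{-l-1}\psi_{j-l}\quad(|z_1|>1).$$
In both cases $\|\phi\|\le p\|\psi\|$ in the coefficient norm. Applying this estimate twice gives
$$\|(A-\lambda I)x_k\|\ge\frac{n^2}{p(p+1)}>4,$$
which contradicts (24).

(ii) Consider the unit eigenvectors
$$\varphi_0(j)=n^{-1/2},\qquad \varphi_1(j)=\sqrt{2/n}\,\cos(2\pi j/n-\pi/4).$$
Their eigenvalues are $0$ and $4n^2\sin^2(\pi/n)\in[37,40]$. On the support of $x_0$ we have $\varphi_1\ge\varphi_0$. Since $\sin\ge\sin^2$ on $[0,\pi]$,
$$\langle x_0,\varphi_1\rangle\ge\langle x_0,\varphi_0\rangle\ge1/\sqrt8>0.35.$$

Let $\mathsf P$ be the spectral projector of $A$ for $[0,640]$. The bound $F(x_i)\le80$ gives $x_i^\top Ax_i\le160$. Hence $\|\mathsf Px_i\|\ge\sqrt3/2$ and $\|\mathsf PV_{t_i}(x_i)\|\le(640+161+1)t_i$.

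Undo the normalizations by setting
$$\gamma_i=\prod_{l<i}\|x_l+\alpha_lV_{t_l}(x_l)\|,\qquad y_i=\gamma_i\mathsf Px_i.$$
Then $\|y_{i+1}-y_i\|\le802\,t_i\gamma_i\le1000\,t_i\|y_i\|$.

If $k\le n^2/(5000c)$, then $\sum_{i<k}t_i\le1/20000$. It follows that $\|y_k-y_0\|\le e^{0.05}-1<0.06$, and so $\gamma_k<1.23$. Both $\langle x_k,\varphi_0\rangle$ and $\langle x_k,\varphi_1\rangle$ thus exceed $0.29/1.23>0.2$. Every real $\lambda$ is at distance at least $18.5$ from one of the two eigenvalues. Therefore $\|(A-\lambda I)x_k\|>3.7$, which contradicts (24). ∎

The monotone Armijo search and the nonmonotone search of [6] both keep $F(x_i)\le F(x_0)$. Part (ii) therefore applies to standard ManPG with $c=1$ and to BB-ManPG with $c=10^4$. On (23) with $\epsilon=1$, both need $\Omega(n^2)$ iterations. The best choice of proximal parameters needs between $n/8$ and $n(\log n)^{O(1)}$.

## 6. Conclusion

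When the stiffness comes from the quadratic term of (1), the proximal parameter alone reduces the dependence of ManPG on $L$ to $\sqrt L$, up to logarithms. The nonsmooth term, the orthogonality constraint and inexact subproblem solves do not prevent this. At a fixed tolerance the order is optimal for compressed modes. A line search method cannot reach it with a safeguard proportional to $1/L$.

The result has three limitations. First, optimality is proved in $L$ only. The bound improves on $O(L\epsilon^{-2})$ only when $L$ is large compared with $\epsilon^{-2}$. For smooth, weakly convex problems in Euclidean space, momentum methods attain $\widetilde O(\sqrt L\,\epsilon^{-2})$ [23], and we do not determine the best power of $\epsilon$ available to ManPG. Second, we have not optimized the power of the logarithm, which is large, and we make no claim about practical performance. Third, Theorem 2(ii) uses the cap $c/L$. It does not decide whether the BB rule with a mesh-independent cap attains the optimal order.
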